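# An exact cross-frequency decomposition of the information shared by two time series

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian time series, the Gelfand–Yaglom formula distributes the mutual information rate over frequencies, and Geweke's formula does the same for Granger causality. We extend both to non-Gaussian series with non-linear coupling. For any stationary pair of series of arbitrary objects, we use kernel periodograms to build a non-negative measure on pairs of frequencies whose total mass is exactly the mutual information rate. Its marginals have explicit densities, which satisfy the data processing inequality frequency by frequency. When past and future share finite information, the measure is unique and has an explicit form. For ergodic series, its diagonal is then an integrated squared norm of Kernel Cross-Spectral Density (KCSD) operators, and the remainder quantifies cross-frequency coupling. We also obtain a non-negative spectrum of transfer entropy, which is exact for every finite-valued source and reduces to Geweke's in the Gaussian case. For symbolic series we give a strongly consistent estimator of the cross-frequency measure.

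## 1 Introduction

When two signals are coupled, one wants to know how much information they share and which rhythms carry it. For a Gaussian pair, a single formula answers both questions: the mutual information rate is $-\frac12\int_0^1\log(1-c(\nu))\,d\nu$, where $c$ is the squared coherence [7, 15]. Geweke [8] gave a directed counterpart. Neither formula survives outside the Gaussian case. Coherence can vanish for strongly dependent series, information can link two different frequencies, and series of symbols or graphs have no coherence at all.

Besserve, Logothetis and Schölkopf [1] addressed detection with the KCSD operator, whose norm shows at which frequencies two series of arbitrary objects are pairwise dependent. This norm is not an amount of information, however, and it has only one frequency argument. Other proposals start from information theory. Brillinger and Guha [2] and Malladi et al. [13] compute the mutual information between Fourier components, and [13] proves that these terms add up to the information rate in linear Gaussian models. Transfer entropy [19] has been attached to frequency bands through surrogate data [16] and through block maxima of filtered signals [17], but these constructions are not additive decompositions. The obstacles to a spectral form of transfer entropy are discussed in [3]. We know of no earlier extension of the Gaussian formulas that is shown to be non-negative and exact for general stationary processes.

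In this paper we construct one, by observing both series in Gaussian noise and integrating posterior kernel periodograms over the two noise levels. The finite-dimensional ingredients are known. The first derivative of information in a Gaussian channel is an estimation error [11, 22]. The second derivative is a squared posterior covariance [14], a fact also central to stochastic localization [4, 5]. Closest to our approach, Kong et al. [12] use the first identity to distribute the information between an image and a caption over pixels, and our marginal densities are a stationary, spectral analogue of their decomposition. Our contributions are the joint measure on pairs of frequencies, its behavior on the infinite time axis, its identification with KCSD operators, and the results on transfer entropy and estimation.

## 2 Background and notations

**Time series of arbitrary objects**

Let $\zeta_t=(X_t,Y_t)$, $t\in\mathbb Z$, be a stationary process with values in a product of standard Borel spaces. We write $X$ for a whole path, and $X_{<t}$, $X_1^T$, $X_\Lambda$ for parts of it. Two real kernels give features $\xi_t=k_1(\cdot,X_t)$ and $\eta_t=k_2(\cdot,Y_t)$ in separable Hilbert spaces.

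Throughout, we assume that the feature maps are measurable and injective, and that $\mathbb E\|\xi_0\|^4+\mathbb E\|\eta_0\|^4<\infty$. Nothing else about the feature maps is used. Bounded characteristic kernels qualify, as does the linear kernel under a fourth moment condition. All operator norms are Hilbert–Schmidt norms.

Frequencies belong to $\mathbb T=\mathbb R/\mathbb Z$. The KCSD, when it exists, is the operator-valued function such that $\operatorname{Cov}(\xi_t,\eta_0)=\int e^{2\pi it\nu}\mathbf S_{12}(\nu)\,d\nu$. The spectrum $\sigma[V]$ of a centered stationary Hilbert-valued process is the measure defined by $\mathbb E\langle V_t,V_0\rangle=\int e^{2\pi it\nu}d\sigma[V]$. An orthogonal projection of $L^2$ that commutes with the time shift can only decrease $\sigma[V]$. Convergence of processes in $L^2$ implies convergence of spectra and cross-spectra in total variation.

**Information rates**

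We use the Dobrushin–Pinsker mutual information rate [9, 15],

$$\bar I(X;Y)=\sup_{q',q}\lim_{T\to\infty}\tfrac1T I(q'X_1^T;qY_1^T)=\sup_q I(qY_0;X\mid qY_{<0}),$$

where $q',q$ are finite quantizers applied to each sample. The *past–future information* is $\mathcal E=I(\zeta_{\le0};\zeta_{>0})$. It is finite, for example, for all finite-state hidden Markov models and for Markov processes with $I(\zeta_0;\zeta_1)<\infty$. When $\mathcal E<\infty$, block informations are additive up to $2\mathcal E$ for all quantizers, so that $\bar I=\lim T^{-1}I(X_1^T;Y_1^T)$. We use freely the chain rule and the continuity of information along increasing $\sigma$-fields [9].

**Observation in Gaussian noise**

For $r,s\ge0$, let

$$Z_r(t)=r\xi_t+W_r(t),\qquad Z'_s(t)=s\eta_t+W'_s(t).$$

These equations are read coordinatewise in orthonormal bases. All coordinates of all $W(t),W'(t)$ are independent standard Brownian motions, independent of $\zeta$. We write $\theta$ for the time shift of $(\zeta,W,W')$.

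Let $\mathcal F^\Lambda_{r,s}$ be generated by $Z_{\le r}(t)$ and $Z'_{\le s}(t)$ for $t\in\Lambda$, and define

$$M^\Lambda_{r,s}(t)=\mathbb E[\xi_t\mid\mathcal F^\Lambda_{r,s}],\quad M'^\Lambda_{r,s}(t)=\mathbb E[\eta_t\mid\mathcal F^\Lambda_{r,s}],\quad A^\Lambda_{r,s}(t,u)=\operatorname{Cov}(\xi_t,\eta_u\mid\mathcal F^\Lambda_{r,s}).$$

A superscript $T$ means $\Lambda=[1,T]$, and no superscript means $\Lambda=\mathbb Z$. The value $s=\infty$ amounts to observing $Y$ exactly. Martingale convergence gives, uniformly over $\Lambda\supset[t-n,t+n]$ as $n\to\infty$,

$$M^\Lambda(t)\to M(t)\text{ in }L^4,\qquad A^\Lambda(t,t+k)\to A(t,t+k)\text{ in }L^2\text{ for each }k.\tag{1}$$

These norms are bounded uniformly in $r,s,\Lambda$, so (1) may be integrated over bounded sets of $(r,s)$.

**Lemma 1.** *[Known channel identities] Let $\gamma,V$ be Hilbert-valued with finite fourth moments, let $\Upsilon$ be a random variable, and let $\mathcal G$ be a $\sigma$-field. Let $Z_s=s\gamma+W_s$, with $W$ independent of $(\gamma,V,\Upsilon,\mathcal G)$, and put $\mathcal G_s=\mathcal G\vee\sigma(Z_{\le s})$. Then, for $0\le a\le b<\infty$,*

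$$I(\Upsilon;Z_{\le b}\mid\mathcal G)=\frac12\int_0^b\mathbb E\big\|\mathbb E[\gamma\mid\mathcal G_s,\Upsilon]-\mathbb E[\gamma\mid\mathcal G_s]\big\|^2ds,\tag{2}$$

$$\mathbb E\big\|\mathbb E[V\mid\mathcal G_b]-\mathbb E[V\mid\mathcal G_a]\big\|^2=\int_a^b\mathbb E\|\operatorname{Cov}(V,\gamma\mid\mathcal G_s)\|^2ds.\tag{3}$$

In finite dimension, (2) is the difference of the I-MMSE identities [11] with and without conditioning on $\Upsilon$. Identity (3) is the Itô isometry for the filtering equation [6]. The Hilbert space versions follow by observing $d$ coordinates and letting $d\to\infty$, using martingale convergence in $L^4$.

## 3 Properties of the information spectrum

**From posterior covariances to information**

The squared norm of a cross-covariance operator is the Hilbert–Schmidt Independence Criterion (HSIC) [10]. The next identity, an integrated form of the Hessian formula of [14], expresses mutual information as an accumulated posterior HSIC.

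**Proposition 2.** *For every $T$,*
$$I(X_1^T;Y_1^T)=\frac12\int_0^\infty\!\!\int_0^\infty\sum_{t,u=1}^T\mathbb E\|A^T_{r,s}(t,u)\|^2\,ds\,dr.$$

*Proof.* On the window $[1,T]$, (2) gives $I(Z'_{\le b};Z_{\le b})=\frac12\int_0^b\sum_t\mathbb E\|M^T_{r,b}(t)-M^T_{r,0}(t)\|^2dr$. Apply (3) to the integrand. As $b\to\infty$, the two observations generate $(X_1^T,W)$ and $(Y_1^T,W')$ respectively. $\square$

To resolve this sum in frequency, put

$$\widehat A^T_{r,s}(\nu,\nu')=\sum_{t,u=1}^TA^T_{r,s}(t,u)\,e^{-2\pi i(t\nu-u\nu')}.$$

Then $\widehat A^T/T$ is the posterior mean of a two-frequency kernel periodogram. Its squared norm is the expected scalar product of the periodograms of two independent posterior draws, which is the two-trial statistic of [1, Corollary 8] applied to the posterior law. Define a non-negative measure on $\mathbb T^2$ by

$$\mathcal I^b_T(d\nu,d\nu')=\Big(\frac1{2T}\int_0^b\!\!\int_0^b\mathbb E\|\widehat A^T_{r,s}(\nu,\nu')\|^2ds\,dr\Big)d\nu\,d\nu'.$$

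By the preceding proof, its mass is at most $\frac b2\mathbb E\|\xi_0\|^2$. Every sequence $T\to\infty$ therefore has a subsequence along which $\mathcal I^b_T$ has a weak limit $\mathcal I^b$ for every integer $b$. These limits increase with $b$. We call $\mathcal I=\sup_b\mathcal I^b$ an *information spectrum* of the pair.

Our first theorem needs neither mixing nor ergodicity. It involves the correction that knowledge of $Y$ makes to the denoised version of $X$,

$$\Delta_r(t)=M_{r,\infty}(t)-M_{r,0}(t).$$

**Theorem 3.** *Every information spectrum has total mass $\bar I(X;Y)\in[0,\infty]$. Its first marginal is $\frac12\int_0^\infty\sigma[\Delta_r]\,dr$. This measure has a density $i_X(\nu;Y)$, which does not depend on $k_2$. In particular,*

$$\bar I(X;Y)=\int_0^1 i_X(\nu;Y)\,d\nu.$$

*If $(X,Y,\tilde Y)$ is stationary and $X,\tilde Y$ are conditionally independent given $Y$, then $i_X(\nu;\tilde Y)\le i_X(\nu;Y)$ for almost every $\nu$. The symmetric statements hold for the second marginal.*

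*Proof.* By Parseval's identity in $\nu'$ and (3), the first marginal of $\mathcal I^b_T$ has density

$$\frac1{2T}\int_0^b\mathbb E\Big\|\sum_{t=1}^Te^{-2\pi it\nu}\big(M^T_{r,b}(t)-M^T_{r,0}(t)\big)\Big\|^2dr.$$

By (1), $T^{-1}\sum_t\mathbb E\|M^T(t)-M(t)\|^2\to0$. Parseval and Cauchy–Schwarz then show that removing the superscripts changes this density by $o(1)$ in $L^1$. What remains is a Fejér mean, so the first marginal of $\mathcal I^b$ is

$$\frac12\int_0^b\sigma[M_{r,b}-M_{r,0}]\,dr.\tag{4}$$

Since $M_{r,b}-M_{r,0}=\mathbb E[\Delta_r\mid\mathcal F_{r,b}]$, these spectra increase to $\sigma[\Delta_r]$. This identifies the marginal.

Because $\xi_t=(Z_r(t)-W_r(t))/r$, each coordinate of $\Delta_r$ is the projection of a coordinate of $-W_r/r$ onto $L^2(\mathcal F_{r,\infty})\ominus L^2(\mathcal F_{r,0})$. Its spectrum is thus at most $d\nu/r$. Summing over coordinates shows that $\sigma[\Delta_r]$ is absolutely continuous. The correction associated with $\tilde Y$ is $\mathbb E[\Delta_r\mid\mathcal F_{r,0},\tilde Y]$, another projection, which proves the data processing inequality.

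It remains to compute the mass $J(Y)=\frac12\int_0^\infty\mathbb E\|\Delta_r(0)\|^2dr$. Suppose first that $Y$ is finite-valued. By (1), (2) and the chain rule for entropy,

$$\frac12\int_0^b\mathbb E\|\Delta_r(0)\|^2dr=\lim_T\frac1TI(Y_1^T;\mathcal F^T_{b,0})=I(Y_0;\mathcal F_{b,0}\mid Y_{<0}).$$

As $b\to\infty$, $\mathcal F_{b,0}$ increases to the $\sigma$-field of $(X,W)$, so $J(Y)=I(Y_0;X\mid Y_{<0})$. For general $Y$, data processing gives $J(qY)\le J(Y)$. Martingale convergence gives $J(q_nY)\uparrow J(Y)$ along refining quantizers that generate the Borel sets. Hence $J(Y)=\bar I(X;Y)$. $\square$

**Same-frequency and cross-frequency information**

We now describe the joint measure on the infinite time axis. Consider random arrays of operators satisfying $B(t+1,u+1)=B(t,u)\circ\theta$. Those for which

$$\|B\|_{\mathcal K}^2=\sum_u\mathbb E\|B(0,u)\|^2<\infty$$

form, after complexification, a Hilbert space $\mathcal K$. The maps $L_1B(t,u)=B(t+1,u)$ and $L_2B(t,u)=B(t,u-1)$ are commuting unitaries of $\mathcal K$. For a trigonometric polynomial $p=\sum p_{jl}e^{2\pi i(j\nu+l\nu')}$, write $pB=\sum p_{jl}L_1^jL_2^lB$. The spectral theorem provides a measure $\mu[B]$ on $\mathbb T^2$ with $\int|p|^2d\mu[B]=\|pB\|_{\mathcal K}^2$. Set

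$$\mathcal J^b=\frac12\int_0^b\!\!\int_0^b\mu[A_{r,s}]\,ds\,dr,\qquad\mathcal J=\sup_b\mathcal J^b.$$

**Lemma 4.** *The array $A_{r,s}$ belongs to $\mathcal K$ for almost every $(r,s)$, and every limit $\mathcal I^b$ satisfies $\mathcal I^b\ge\mathcal J^b$.*

*Proof.* Extend $A^T$ by zero. Parseval's identity gives

$$\int|p|^2d\mathcal I_T^b=\frac1{2T}\int_0^b\!\!\int_0^b\sum_{t,u}\mathbb E\|pA^T_{r,s}(t,u)\|^2ds\,dr.$$

Keep only the terms with $|t-u|\le K$, apply (1), and let $K\to\infty$. With $p=1$ this proves the first claim. For general $p$ it gives $\int|p|^2d\mathcal I^b\ge\int|p|^2d\mathcal J^b$. Finally, every non-negative continuous function is a uniform limit of functions $|p|^2$. $\square$

The main difficulty is the reverse inequality, since part of the sum in Proposition 2 might escape to lags that grow with $T$. Finite past–future information prevents this, without any condition on rates of decay.

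**Theorem 5.** *If $\mathcal E<\infty$, then $\mathcal I^b_T\to\mathcal J^b$ weakly for every $b$, so $\mathcal J$ is the unique information spectrum.*

*If $\zeta$ is ergodic, the restriction of $\mathcal J$ to the diagonal $\{\nu=\nu'\}$ has density*

$$\kappa(\nu)=\frac12\int_0^\infty\!\!\int_0^\infty\|\mathbf S^{r,s}_{12}(\nu)\|^2\,ds\,dr,$$

*where $\mathbf S_{12}^{r,s}$ is the KCSD of the residuals $\xi-M_{r,s}$ and $\eta-M'_{r,s}$. Under both assumptions,*

$$\bar I(X;Y)=\underbrace{\int_0^1\kappa(\nu)\,d\nu}_{\mathcal I(\nu=\nu')}+\underbrace{\frac12\int_0^\infty\!\!\int_0^\infty\|A_{r,s}-\mathbb EA_{r,s}\|_{\mathcal K}^2\,ds\,dr}_{\mathcal I(\nu\ne\nu')}.\tag{5}$$

The mean of the posterior cross-covariance thus carries the same-frequency information, and its fluctuations carry the cross-frequency information. This theorem and the following ones are proved in the supplementary information.

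**Localization of the information**

Many measures have the correct total mass. The next theorem shows that this one places the mass correctly in cases where the answer is unambiguous, and compares it with the KCSD of [1]. For a centered real series and a symmetric Borel set $B\subset\mathbb T$, let $X^B$ be its ideal band-pass component.

**Theorem 6.** *In (a) and (b), the series are real and centered and the kernels are linear.*

*(a) If the pair is Gaussian with a spectral density matrix, its information spectrum is unique and lies on the diagonal, with density $-\frac12\log(1-c(\nu))$. Here $c=0$ where either spectral density vanishes.*

*(b) Suppose that $(X^B,Y^C)$ is independent of $(X^{B^c},Y^{C^c})$. Then $\int_Bi_X(\nu;Y)\,d\nu=\bar I(X^B;Y^C)$. If in addition $\mathcal E<\infty$, or $X^{B^c}$ and $Y^{C^c}$ are independent, then*

$$\mathcal I(B\times C)=\bar I(X^B;Y^C),\qquad\mathcal I(B\times C^c)=\mathcal I(B^c\times C)=0.$$

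*(c) If $\zeta$ has trivial remote past, then $\kappa(\nu)>0$ at almost every frequency where $\mathbf S_{12}(\nu)\ne0$.*

*(d) If $\zeta$ is ergodic, $\mathcal E<\infty$, $\bar I(X;Y)>0$ and $k_1$ is bounded, then $\mathcal I(\nu\ne\nu')>0$.*

By (c), frequencies detected by the KCSD receive positive information. By (d), with a bounded kernel the diagonal never accounts for all of the information.

**A spectrum for transfer entropy**

Let $\mathrm{TE}_{Y\to X}=I(X_0;Y_{<0}\mid X_{<0})$. In Gaussian models, directed spectral measures can be read as information shared with an innovation process [21]. We take this as a guide.

Let the source $Y$ be real-valued, numbering the symbols if its alphabet is finite. The target $X$ remains arbitrary. Let $F_t$ be the conditional distribution function of $Y_t$ given $(X_{\le t},Y_{<t})$. With i.i.d. uniform variables $\omega_t$ independent of $\zeta$, form the randomized Rosenblatt transform

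$$U_t=(1-\omega_t)F_t(Y_t-)+\omega_tF_t(Y_t).$$

Then $U_t$ is uniform and independent of $(X_{\le t},Y_{<t},U_{<t})$, and $Y_t$ is a function of $(X_{\le t},Y_{<t},U_t)$. Define

$$g_{Y\to X}(\nu)=i_X(\nu;U)\ge0.$$

**Theorem 7.** *We always have $\int_0^1g_{Y\to X}(\nu)\,d\nu\le\mathrm{TE}_{Y\to X}$. Equality holds in each of the following cases:*

*(i) $Y$ is finite-valued;*

*(ii) $\mathcal E<\infty$ and $Y_0$ is a function of $(X_{\le0},U_{\le0})$.*

*For a purely non-deterministic real Gaussian pair with non-singular innovation covariance and linear $k_1$, the function $2g_{Y\to X}$ is Geweke's spectral measure of causality.*

Geweke's own identity requires an invertibility condition [8], of which (ii) is a non-linear form. Case (i), which includes binned spike trains, needs no such condition. With more than two symbols, $g_{Y\to X}$ may depend on their numbering, but its integral does not.

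**Estimation from one trajectory**

Suppose that $\zeta$ takes values in an alphabet of size $\ell\ge2$. Let $P_N$ be the stationary law obtained by repeating the sample $\zeta_1^N$ periodically, with a uniform random origin. Choose $T=T_N\to\infty$ with $\ell^{T}\le\sqrt N$, and let $\widehat{\mathcal I}_N$ be the measure $\mathcal I_T^\infty$ computed under $P_N$. It depends only on the counts of words of length $T$.

**Theorem 8.** *If $\zeta$ is finite-valued and ergodic with $\mathcal E<\infty$, then $\widehat{\mathcal I}_N\to\mathcal I$ weakly, almost surely.*

## 4 Examples

**Amplitude modulation**

Let $B$ and $C$ be disjoint symmetric bands, one slow and one fast. Let $X$ be centered Gaussian, and let $N,N'$ be Gaussian white noises, all three independent. In the spirit of the phase–amplitude experiment of [1], set

$$Y=\big[(2+\tanh X^B)\,N\big]^C+N'.$$

The linear cross-spectrum vanishes, so the Gelfand–Yaglom expression is zero. The processes $(X^B,Y^C)$, $X^{B^c}$ and $Y^{C^c}$ are independent. Theorem 6(b) therefore places the entire information rate on the off-diagonal rectangle $B\times C$.

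**Instantaneous coupling**

If the pairs $\zeta_t$ are i.i.d., then $A(t,u)=0$ for $t\ne u$ and the operators $A(t,t)$ are i.i.d. Hence $\mathcal I$ is the sum of a uniform measure on the diagonal and a uniform measure on $\mathbb T^2$. Non-Gaussian instantaneous coupling can thus produce a flat cross-frequency floor, and off-diagonal mass alone is not evidence of an oscillatory mechanism.

**Dependence on the kernels**

The total mass does not depend on the kernels, but its location does, and this cannot be avoided. Let $Y=h*X+N$, where $X,N$ are independent unit Gaussian white noises and $\hat h\ge0$ is smooth, even, non-zero and supported in a narrow band around zero. With $\gamma_t=\operatorname{Cov}(X_t,Y_0)$,

$$\operatorname{Cov}(X_t^3,Y_0^3)=9\operatorname{Var}(Y_0)\gamma_t+6\gamma_t^3.$$

The KCSD for the injective feature $x\mapsto x^3$ is therefore non-zero on a set of positive measure where the coherence vanishes. Consequently, no kernel-free decomposition can satisfy both (a) and (c) of Theorem 6.

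## 5 Conclusion

The mutual information rate of two stationary series has an exact, non-negative decomposition over pairs of frequencies. It extends the Gelfand–Yaglom formula, gives squared KCSD norms a meaning in units of information, and leads to a non-linear form of Geweke's decomposition.

Two limitations remain. For non-Gaussian processes with infinite past–future information, we have determined the mass, both marginals and a lower bound for the joint measure, but have not proved its uniqueness. Our estimation theorem concerns finite alphabets and gives no rate. Learned denoisers, as in [12], are a natural candidate for continuous data.

# Supplementary information

## Proof of Theorem 5

Assume $\mathcal E<\infty$. By Lemma 4, it suffices to show that the mass of any limit $\mathcal I^b$ is at most that of $\mathcal J^b$.

**Reduction.** Fix $0<a<b$. By (4) and the orthogonality of martingale increments, the mass of $\mathcal I^b$ is

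$$\frac12\int_0^b\mathbb E\|M_{r,a}(0)-M_{r,0}(0)\|^2dr+\frac12\int_0^b\mathbb E\|M_{r,b}(0)-M_{r,a}(0)\|^2dr.$$

By (1) and (2), the first term equals $\lim T^{-1}I(\mathcal F^T_{b,0};\mathcal F^T_{0,a})$. Applying (2) to the other channel bounds it by $\frac a2\mathbb E\|\eta_0\|^2$. By (1) and (3), the second term is the limit of $\frac12\int_0^b\int_a^b\sum_{|u|\le n}\mathbb E\|A^{[-n,n]}(0,u)\|^2ds\,dr$. Since $a$ is arbitrary, it is enough to prove that

$$\int_0^b\!\!\int_a^b|R_n|\,ds\,dr\to0,\qquad R_n=\sum_{|u|\le n}\Big(\mathbb E\|A^{[-n,n]}(0,u)\|^2-\mathbb E\|A(0,u)\|^2\Big).\tag{6}$$

We omit the subscripts $r,s$ and put

$$\epsilon=\xi_0-M(0),\qquad D_n=M(0)-M^{[-n,n]}(0),\qquad D'_k=\mathbb E[\epsilon\mid\mathcal H_k],$$

where $\mathcal H_k=\mathcal F\vee\sigma(\zeta_v:|v|>k)$.

**Influence of distant samples.** Let $\Lambda=[0,n]$. Splitting $\Lambda^c$ into its left and right parts, the chain rule gives $I(\zeta_\Lambda;\zeta_{\Lambda^c})\le2\mathcal E$. Apply (2) with $\gamma=\xi_\Lambda$, $\Upsilon=\zeta_{\Lambda^c}$ and $\mathcal G=\mathcal F^\Lambda_{0,s}$. Once $\zeta_{\Lambda^c}$ is known, observations outside $\Lambda$ add only independent noise. Hence, for each $s$,

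$$\frac12\int_0^b\sum_{t\in\Lambda}\mathbb E\big\|\mathbb E[\xi_t\mid\mathcal F,\zeta_{\Lambda^c}]-M^\Lambda(t)\big\|^2dr\le2\mathcal E.$$

For $t\in\Lambda$ we have

$$\mathcal F^\Lambda\subset\mathcal F^{[t-n,t+n]}\subset\mathcal F\subset\mathcal F\vee\sigma(\zeta_v:|v-t|>n)\subset\mathcal F\vee\sigma(\zeta_{\Lambda^c}).$$

By Pythagoras' theorem and stationarity, each summand is at least $\|D_n\|_2^2+\|D'_n\|_2^2$. Therefore

$$\int_0^b\big(\|D_n\|_2^2+\|D'_n\|_2^2\big)dr\le\frac{4\mathcal E}{n+1}.\tag{7}$$

The reverse martingale $D'_k$ converges in $L^4$, and by (7) its limit is zero for almost every $(r,s)$. Also $\|D_n\|_4\to0$ by (1).

**Integration by parts.** Let $G_u=\langle\eta_u,W'_s(u)\rangle$, defined as a sum over coordinates. Given $\zeta$, these are independent centered Gaussian variables with variances $s\|\eta_u\|^2$. Thus, for any finite set $S$,

$$\Big\|\sum_{u\in S}G_u\Big\|_4^4\le3s^2|S|^2\,\mathbb E\|\eta_0\|^4.\tag{8}$$

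We claim that, for every finite or infinite $\Lambda\ni u$,

$$\mathbb E\big[\|\xi_0-M^\Lambda(0)\|^2G_u\big]=-2s\,\mathbb E\|A^\Lambda(0,u)\|^2.\tag{9}$$

Fix a basis vector $e$, and put $y=\langle e,\eta_u\rangle$, $w=\langle e,W'_s(u)\rangle$ and $z=sy+w$. Let $\pi$ be the conditional law of $(\xi_0,y)$ given all the other observed coordinates. By Bayes' formula, the posterior is proportional to $e^{yz-sy^2/2}\pi$. So $M^\Lambda(0)$ is a smooth function of $z$, with

$$\partial_zM^\Lambda(0)=A^\Lambda(0,u)e.\tag{10}$$

Gaussian integration by parts in $w$, followed by conditioning on $\mathcal F^\Lambda$, gives

$$\mathbb E\big[\|\xi_0-M^\Lambda(0)\|^2yw\big]=-2s\,\mathbb E\big\langle y(\xi_0-M^\Lambda(0)),A^\Lambda(0,u)e\big\rangle=-2s\,\mathbb E\|A^\Lambda(0,u)e\|^2.$$

All terms are integrable by Hölder's inequality and the fourth moment assumption. The series defining $G_u$ converges in $L^2$, so summing over $e$ proves (9).

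**Comparison of the two windows.** Subtract (9) for $\Lambda=\mathbb Z$ from (9) for $\Lambda=[-n,n]$:

$$-2sR_n=\mathbb E\Big[\big(\|D_n\|^2+2\langle D_n,\epsilon\rangle\big)\sum_{|u|\le n}G_u\Big].$$

Let $k=\lfloor\sqrt n\rfloor$. For $|u|>k$, both $D_n$ and $G_u$ are $\mathcal H_k$-measurable, because $W'_s(u)=Z'_s(u)-s\eta_u$. In these terms we may replace $\epsilon$ by $D'_k$. Hölder's inequality with exponents $(2,4,4)$ and (8) now give

$$|R_n|\le C\sqrt n\,\|D_n\|_2\Big(\|D_n\|_4+\|D'_k\|_4+\sqrt{k/n}\Big),$$

uniformly on $[0,b]\times[a,b]$. By (7), $\sqrt n\|D_n\|_2$ is bounded in $L^2$ of this rectangle. The bracket tends to zero in the same space by dominated convergence. Cauchy–Schwarz proves (6).

**The diagonal.** The operator $L_1L_2^{-1}$ is composition with $\theta$, and its symbol is $e^{2\pi i(\nu-\nu')}$. The spectral projection onto the diagonal is therefore the projection onto $\theta$-invariant arrays. If $\zeta$ is ergodic, so is its product with the i.i.d. noise, and this projection is $A\mapsto\mathbb EA$. Hence $\mu[\mathbb EA]$ and $\mu[A-\mathbb EA]$ are the diagonal and off-diagonal parts of $\mu[A]$.

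The sequence $\mathbb EA(t,0)$ is the cross-covariance of the residuals, and it is square summable when $A\in\mathcal K$. Parseval's identity gives $\|p\,\mathbb EA\|_{\mathcal K}^2=\int|p(\nu,\nu)|^2\|\mathbf S^{r,s}_{12}(\nu)\|^2d\nu$. This identifies $\kappa$, and (5) follows from Theorem 3. $\square$

## Proof of Theorem 6

**(a)** Let $S$ be the spectral density matrix, with entries $f_X,f_Y,f_{XY}$ and determinant $\delta$. Posterior covariances are deterministic, and Wiener filtering gives the residual spectral matrix $S(\mathrm{Id}+\operatorname{diag}(r,s)S)^{-1}$. With $Q(r,s)=1+rf_X+sf_Y+rs\delta$, its $(1,1)$ entry is $\partial_r\log Q$ and its $(1,2)$ entry is $f_{XY}/Q$. Direct differentiation gives

$$-\partial_s\partial_r\log Q=|f_{XY}|^2/Q^2.$$

So $\mathcal J^b$ is diagonal, with density $\frac12\log\frac{Q(b,0)Q(0,b)}{Q(b,b)}$. By (4), the mass of $\mathcal I^b$ is

$$\frac12\int_0^b\!\!\int_0^1\big[\partial_r\log Q(r,0)-\partial_r\log Q(r,b)\big]d\nu\,dr,$$

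which is also the mass of $\mathcal J^b$. Lemma 4 gives $\mathcal I^b=\mathcal J^b$. As $b\to\infty$, the density increases to $-\frac12\log(1-c)$.

**(b)** The band components have finite fourth moments, since they are independent summands of variables that do. Split $W$ into its independent components on $B$ and $B^c$, and split $W'$ along $C$ and $C^c$. The posterior then factorizes over the two pairs. Therefore

$$\Delta_r=\Delta_r^{(1)}+\Delta_r^{(2)},\qquad A=A^{(1)}+A^{(2)},$$

where the superscripts refer to $(X^B,Y^C)$ and $(X^{B^c},Y^{C^c})$. Being projections of $X^B$ and $X^{B^c}$, the two corrections have spectra carried by $B$ and $B^c$ respectively. Theorem 3 for the first pair gives the first claim.

If $X^{B^c}$ and $Y^{C^c}$ are independent, then $\Delta_r^{(2)}=0$. By symmetry, the two marginals of $\mathcal I$ are carried by $B$ and $C$, which proves the second claim in this case.

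Otherwise, apply Lemma 4 and Theorem 3 to each pair. For almost every $(r,s)$, the measures $\mu[A^{(1)}]$ and $\mu[A^{(2)}]$ are carried by $B\times C$ and $B^c\times C^c$ respectively. So $\mathcal J$ is carried by the union of these sets. When $\mathcal E<\infty$ we have $\mathcal I=\mathcal J$, and the first claim gives the mass of $B\times C$.

**(c)** A process with trivial remote past is ergodic and has absolutely continuous spectra, so $\mathbf S_{12}$ exists. Such a process also has no non-constant finite-valued factor of entropy rate zero [18].

We first show that $\mathcal F_{0+}=\bigcap_{r>0}\mathcal F_{r,r}$ is trivial. Let $G\in\mathcal F_{0+}$ and $V_t=\mathbf 1_G\circ\theta^t$. Blumenthal's zero–one law, applied conditionally on $\zeta$, shows that $V$ is a function of $\zeta$. Apply Theorem 3 to the pair $(\zeta,V)$, with features $\xi_t\oplus\eta_t$ for $\zeta$. Since $V$ is $\mathcal F_{r,r}$-measurable for all $r>0$, every correction vanishes. Hence $H(V_0\mid V_{<0})=\bar I(\zeta;V)=0$, and $G$ is trivial.

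As $(r,s)\to0$, the residuals therefore converge in $L^2$ to the centered features. So each matrix entry of $\mathbf S^{r,s}_{12}$ converges in $L^1$ to that of $\mathbf S_{12}$. By Fubini's theorem, there is a sequence $(r_n,s_n)\to0$ along which $\mathbf S_{12}^{r_n,s_n}$ vanishes almost everywhere on $\{\kappa=0\}$. Hence $\mathbf S_{12}$ does too.

**(d)** Suppose that the off-diagonal mass is zero. By (5), $A_{r,s}$ is deterministic for almost every $(r,s)$. In (10), the coordinate $z$ has an everywhere positive conditional density given the other coordinates. So $M(0)$ is almost surely an affine function of $z\in\mathbb R$, with slope $A(0,u)e$. But $M(0)$ is bounded because $k_1$ is, so this slope vanishes for all $u$ and $e$. Then $\mathcal J=0$, contradicting $\bar I(X;Y)>0$. $\square$

## Proof of Theorem 7

Since $U$ is i.i.d., Theorem 3 gives $\int g_{Y\to X}=\bar I(X;U)=I(U_0;X,U_{<0})$. Now $U_0$ is independent of $(X_{\le0},U_{<0})$, so the chain rule and stationarity give

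$$\int g_{Y\to X}=\sum_{k\ge1}I(U_0;X_k\mid X_{<k},U_{<0})=\sum_{k\ge1}I(X_0;U_{-k}\mid X_{<0},U_{<-k}).$$

Introduce the decreasing sequences $\rho_k=I(X_0;U_{\le-k}\mid X_{<0})$ and $\tau_k=I(X_0;Y_{\le-k}\mid X_{<0})$. The last display shows that $\rho_1=\int g_{Y\to X}+\lim\rho_k$.

Because $U_{\le-k}$ is a function of $\zeta_{\le-k}$ and independent randomization, we have $\rho_k\le\tau_k$ and $\mathrm{TE}_{Y\to X}=I(X_0;Y_{<0},U_{<0}\mid X_{<0})$. Hence

$$\mathrm{TE}_{Y\to X}=\int g_{Y\to X}+\lim_k\rho_k+R,\qquad R=I(X_0;Y_{<0}\mid X_{<0},U_{<0}).$$

This proves the inequality. For equality, it suffices to show that $R=0$ and $\tau_k\to0$.

**Case (ii).** Here $R=0$ by assumption, and $\sum_{k\ge1}\tau_k=I(X_{>0};Y_{\le0}\mid X_{\le0})\le\mathcal E$.

**Case (i).** Let $\alpha_m=H(Y_{-m}^{-1}\mid X_{<0},U_{<0})$, a finite non-decreasing sequence. By stationarity and the chain rule,

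$$0\le\alpha_{m+1}-\alpha_m\le H(Y_0\mid Y_{-m}^{-1},X_{\le0},U_{\le0})-I(X_0;Y_{-m}^{-1}\mid X_{<0},U_{<0}).$$

The entropy tends to zero and the information tends to $R$. Thus $R=0$.

Similarly, $\beta_m=H(Y_{-m}^{-1}\mid X_{<0})$ satisfies

$$\beta_{m+1}-\beta_m=H(Y_0\mid Y_{-m}^{-1},X_{\le0})-I(X_0;Y_{-m}^{-1}\mid X_{<0})\longrightarrow H(Y_0\mid Y_{<0},X_{\le0})-\tau_1.$$

Since $\beta_m\ge mH(Y_0\mid Y_{<0},X)$, the quantity $\tau_1$ is finite and

$$\tau_1\le I(Y_0;X_{>0}\mid Y_{<0},X_{\le0})=\sum_{k\ge1}I(X_0;Y_{-k}\mid X_{<0},Y_{<-k})=\tau_1-\lim_k\tau_k.$$

Therefore $\tau_k\to0$.

**The Gaussian case.** Here $U_t$ is a strictly increasing function of $e_t=Y_t-\mathbb E[Y_t\mid X_{\le t},Y_{<t}]$. The white noise $e$ is independent of the white noise $e'_t=X_t-\mathbb E[X_t\mid\zeta_{<t}]$. Wold's representation splits the spectral density of $X$ as $f_X=f'+f''$, where $f'$ comes from $e'$ and $f''$ from $e$. Geweke's measure is $\log(f_X/f')$. The squared coherence of $X$ and $e$ is $f''/f_X$, so Theorem 6(a) gives $g_{Y\to X}=\frac12\log(f_X/f')$. $\square$

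## Proof of Theorem 8

A subscript $N$ denotes quantities computed under $P_N$, and $h$ denotes entropy rate.

**Convergence of the mass.** Almost surely, all finite-dimensional laws of $P_N$ converge to the true ones. We also have $T^{-1}H_N(\zeta_1^T)\to h(\zeta)$ almost surely. The upper bound follows because block entropy per symbol decreases with block length. For the lower bound, encode the sample by its cyclic $T$-word counts and by its rank among the strings with these counts. There are at most $\ell^{T-1}\exp\big(NH_N(\zeta_T\mid\zeta_1^{T-1})\big)$ such strings, so the code length is at most $NT^{-1}H_N(\zeta_1^T)+o(N)$. The lower limit of the length per symbol of any sequence of prefix codes is almost surely at least $h(\zeta)$ [20, Section II.1].

The same argument applies to $X$ and to $Y$. Fix a sample path on which all these limits hold. By Proposition 2, the mass of $\widehat{\mathcal I}_N$ tends to $\bar I(X;Y)$, which is the mass of $\mathcal J=\mathcal I$. It remains to show that every limit point dominates $\mathcal J$.

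**Convergence of the estimation errors.** Put

$$m_N(r,s)=\frac1T\sum_{t=1}^T\mathbb E_N\|\xi_t-M^T_{r,s}(t)\|^2,\qquad m(r,s)=\mathbb E\|\xi_0-M_{r,s}(0)\|^2,$$

and define $m'_N,m'$ likewise for $\eta$. By Bayes' formula, posterior quantities on a fixed window are continuous in the law of that window. Comparing with fixed windows and using (1), we get $\limsup m_N\le m$ and $\limsup m'_N\le m'$.

On the ray $s=\lambda r$, with $\lambda>0$, use the features $\xi\oplus\sqrt\lambda\,\eta$. Identity (2), and Theorem 3 for the pair $(\zeta,\zeta)$, give

$$\frac12\int_0^\infty(m_N+\lambda m'_N)\,dr=\frac1TH_N(\zeta_1^T)\longrightarrow h(\zeta)=\frac12\int_0^\infty(m+\lambda m')\,dr.$$

The finitely many feature vectors are distinct, so symbolwise decoding bounds the integrands by $C_\lambda e^{-c_\lambda r}$, uniformly in $N$. The positive parts of $m_N-m$ and $m'_N-m'$ thus tend to zero in $L^1$ of the ray. By the display, so do the negative parts. Bounded convergence over rays gives $m_N\to m$ in $L^1([0,b]^2)$.

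**Domination.** Fix $p$, $K$ and $b$, and let $\Lambda_t=[t-k,t+k]\subset[1,T]$. For $v,u$ at fixed offsets from $t$, the law of total covariance under $P_N$ reads

$$A^{\Lambda_t}(v,u)=\mathbb E_N[A^T(v,u)\mid\mathcal F^{\Lambda_t}]+\operatorname{Cov}_N\big(M^T(v),M'^T(u)\mid\mathcal F^{\Lambda_t}\big).$$

The features are bounded, so the mean square of the last term is at most $C\,\mathbb E_N\|M^T(v)-M^{\Lambda_t}(v)\|^2$. This expectation is the difference between the estimation errors for the two windows. Average it over $t$ and integrate over $[0,b]^2$. By the previous step and (1), the result tends to zero as $N\to\infty$ and then $k\to\infty$.

Parseval's identity as in Lemma 4, Jensen's inequality and continuity on fixed windows now yield

$$\liminf_N\int|p|^2d\widehat{\mathcal I}_N\ge\lim_{k\to\infty}\frac12\int_0^b\!\!\int_0^b\sum_{|u|\le K}\mathbb E\|pA^{[-k,k]}_{r,s}(0,u)\|^2ds\,dr.$$

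Use (1) and let $K,b\to\infty$. The right-hand side tends to $\int|p|^2d\mathcal J$. Every limit point therefore dominates $\mathcal J$ and has the same finite mass, so it equals $\mathcal J$. $\square$
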